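# On the algebras of analytic symbols that lift to algebras of quasi-Toeplitz matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal B$ be a unital algebra of scalar symbols, each analytic in some annulus around the unit circle, and let $T(a)$ be the semi-infinite Toeplitz matrix with symbol $a$. It is shown that there is a unital algebra homomorphism $a\mapsto T(a)+E(a)$ on $\mathcal B$, with exponentially decaying corrections $E(a)$, if and only if $\sum_k k\,a_kb_{-k}=0$ for all $a,b\in\mathcal B$. If this condition fails, then not even compact corrections, on any $\ell^p$, can make the matrices $T(a)$, $a\in\mathcal B$, commute. The homomorphism is constructed from a null-homologous loop on a Riemann surface, and in general it cannot be obtained from the functions of one matrix. For finitely generated $\mathcal B$, the same condition decides whether the $n\times n$ Toeplitz matrices of the generators can be made to commute by corrections that decay exponentially from the two diagonal corners, uniformly in $n$.

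## 1 Introduction

In this paper, we determine which algebras of analytic symbols can be carried over to quasi-Toeplitz (QT) matrices without losing multiplicativity.

For $a(z)=\sum_{k\in\mathbb Z}a_kz^k$, let $T(a)=(a_{j-i})_{i,j\ge1}$. A QT matrix with symbol $a$ has the form $T(a)+E$ with $E$ compact. Since $T(a)T(b)\ne T(ab)$ in general, products create new corrections. Bini and Meini [2] avoid this for symmetric symbols. Starting from the powers of $A_\alpha=T(z+z^{-1})+\alpha e_1e_1^T$, they obtain Toeplitz-plus-Hankel matrices $P_\alpha(a)$ such that $P_\alpha(a)P_\alpha(b)=P_\alpha(ab)$, and they use this to speed up QT arithmetic. We ask for which other symbols such matrices exist.

More specifically, let $\mathcal B$ be a unital algebra of scalar functions analytic near the unit circle $\mathbb T$. A *lifting* of $\mathcal B$ is a unital algebra homomorphism $P$ such that $P(a)-T(a)$ has exponentially decaying entries for every $a\in\mathcal B$. Set
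$$
\tau(a,b)=\sum_{k\in\mathbb Z}k\,a_kb_{-k}=\frac1{2\pi\mathrm i}\int_{\mathbb T}b\,da .
$$
This is the trace of $T(a)T(b)-T(b)T(a)$, and it is unchanged by trace class corrections [9]. Hence a lifting can exist only if $\tau$ vanishes on $\mathcal B\times\mathcal B$.

We prove that this is the only obstruction, and that it persists for arbitrary compact corrections on any $\ell^p$, where traces are not available. For finitely many analytic symbols we also prove an $n\times n$ version, with corrections in the two corners occupied by those of the algebras $\mathcal P_{\alpha,\beta}$ of [2].

Without corrections, commuting Toeplitz matrices were classified by Brown and Halmos [6]. The theorem of Brown, Douglas and Fillmore [5] treats the pair $T(a),T(a)^*$ on $\ell^2$, but gives no decay. Carey and Pincus [7] associate holomorphic chains with commuting operators having trace class self-commutators.

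Two constructions of commutative algebras are close to ours. The first takes functions of one QT matrix [1, 2]. The second, due to Krichever, lets the functions on an algebraic curve act on their boundary values along an embedded circle; see [13]. Our construction allows any null-homologous analytic loop, which may fold, cross itself and wind with both signs. It borrows the idea of linearizing a holomorphic operator function with compact spectrum [10].

The link between vanishing moments and Riemann surfaces goes back to Wermer [15]; see [12], and [3, 11] for rational functions. The equivalence of (c) and (d) in Theorem 2 is a version of that theory. Our contribution is their equivalence with the matrix statements, which to our knowledge is new.

Section 2 collects the tools. Section 3 constructs the algebras, and Section 4 proves the characterization. Section 5 treats special symbols and finite matrices, and Section 6 concludes.

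## 2 Preliminaries

For $r>1$, let $\mathcal A(r)=\{z:1/r<|z|<r\}$. Let $\mathcal Q_r$ be the space of matrices $T(a)+E$ such that
$$
\|T(a)+E\|_r=\sum_k|a_k|r^{|k|}+\sum_{i,j}|e_{ij}|r^{i+j}<\infty .
$$
Put $\mathcal Q=\bigcup_{r>1}\mathcal Q_r$ and $\sigma(T(a)+E)=a$. The range of $\sigma$ is the algebra $\mathcal O$ of functions analytic near $\mathbb T$. A lifting is thus a unital homomorphism $P:\mathcal B\to\mathcal Q$ with $\sigma(P(a))=a$.

Recall that $T(a)T(b)=T(ab)-H(a_-)H(b_+)$, where $H(a_-)=(a_{1-i-j})$ and $H(b_+)=(b_{i+j-1})$. The last product has norm at most $(1-r^{-2})^{-1}\|T(a)\|_r\|T(b)\|_r$. It follows that $\mathcal Q_r$ is a Banach algebra under an equivalent norm, and that $\sigma$ is multiplicative. The algebra $\mathcal Q_r$ acts boundedly on $\ell^p$ for $1\le p\le\infty$, and its corrections are compact.

If $c\in\mathcal O$ has no zeros on $\mathbb T$, then $T(c)$ is Fredholm on $\ell^p$, with index equal to the winding number $\operatorname{wind}c$ [4]. Suppose that $c$ is holomorphic and zero-free near $\overline{\mathcal A(r)}$ and that $\operatorname{wind}c=0$. Splitting $\log c$ into nonnegative and negative powers then factors $T(c)$ into two triangular matrices, and shows that it is invertible in $\mathcal Q_r$.

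Let $R$ be a connected noncompact Riemann surface. It carries a Behnke–Stein *Cauchy kernel* $\Omega(x,y)$. This is a function of $x$ and a 1-form in $y$, holomorphic off the diagonal, which in a local coordinate $t$ equals $dt(y)/(t(y)-t(x))$ plus a holomorphic term. Its existence follows from Cartan's Theorem B on $R\times R$.

A *bounding loop* is a nonconstant map $\phi:\mathbb T\to R$ that extends holomorphically to some $\mathcal A(r_0)$ and is homologous to zero in $R$. Put $\Gamma=\phi(\mathbb T)$ and
$$
\nu(x)=\frac1{2\pi\mathrm i}\int_\phi\Omega(x,\cdot),\qquad x\notin\Gamma .
$$
By the residue theorem, $\nu$ is integer valued and locally constant, and it vanishes outside a compact set. The *carrier*
$$
K=\Gamma\cup\{x\notin\Gamma:\ \nu(x)\ne0\}
$$
is compact and connected, and its boundary lies in $\Gamma$. We denote by $\mathcal O(K)$ the algebra of germs of holomorphic functions on $K$. The letter $D$ denotes an open neighborhood of $K$ with compact closure and smooth boundary.

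Every 1-form $\omega$ holomorphic near $K$ satisfies
$$
\int_\phi\omega=0. \tag{1}
$$
To see this, write $\omega(y)=-\frac1{2\pi\mathrm i}\int_{x\in\partial D}\Omega(x,y)\,\omega(x)$ for a small $D$, integrate along $\phi$, and use $\nu=0$ on $\partial D$.

The polynomial hull of a compact set $X\subset\mathbb C^d$ is denoted by $\widehat X$. Besides standard facts (the Oka–Weil theorem, Theorem B, normalization of curves, interpolation on open Riemann surfaces), we use two published results.

* **Stolzenberg [14].** If $X\subset\mathbb C^d$ is a finite union of compact $C^1$ curves, then $\widehat X\setminus X$ is empty or a one-dimensional analytic subset of $\mathbb C^d\setminus X$.
* **Frisch [8].** The ring of germs of holomorphic functions on a compact semianalytic set with a basis of Stein neighborhoods is Noetherian. We apply this to $\mathbb T^2\subset\mathbb C^2$.

## 3 The matrix algebra of a bounding loop

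Fix a bounding loop $\phi$. Our goal is a lifting of the algebra $\{f\circ\phi:f\in\mathcal O(K)\}$. If $R=\mathbb C$, one can take $f(T(\phi))$. In general $T(\phi)$ has no meaning, and we first look for a substitute for the pencil $T(\phi)-xI$.

**Lemma 1.** *There is a holomorphic function $F$ on $\mathcal A(r_0)\times R$ such that the only zero of $F(z,\cdot)$ is a simple zero at $\phi(z)$, and $\operatorname{wind}F(\cdot,x)=\nu(x)$ for $x\notin\Gamma$.*

*Proof.* Choose $h$ holomorphic on $R$, whose only zero is a simple zero at $\phi(1)$. For $x\neq\phi(1),\phi(z)$, set
$$
F(z,x)=h(x)\exp\int_1^z\phi^*\Omega(x,\cdot),
$$
along a path in $\mathcal A(r_0)\setminus\phi^{-1}(x)$. The image under $\phi$ of a closed path is homologous in $R$ to a multiple of $\phi$, hence to zero. The periods of the integrand therefore lie in $2\pi\mathrm i\mathbb Z$, and $F$ is well defined.

Near a given point $(z_0,x_0)$, divide the path into a short initial part, a fixed middle part avoiding $\phi^{-1}(x_0)$, and a short final part. Up to holomorphic zero-free factors, the initial part contributes $1/(t(\phi(1))-t(x))$ if $x_0=\phi(1)$, the final part contributes $t(\phi(z))-t(x)$ if $x_0=\phi(z_0)$, and there are no other contributions. The first factor is cancelled by $h$. Thus $F$ extends holomorphically with the stated zeros. The winding number is read from the definition. ∎

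Set $W(x)=T(F(\cdot,x))$. This is a holomorphic function from $R$ to $\mathcal Q_r$ for $1<r<r_0$, and $W(x)$ is invertible for $x\notin K$. Given $D$, take $r$ so close to 1 that $\phi(\overline{\mathcal A(r)})\subset D$. Then
$$
W(y)\text{ is invertible in }\mathcal Q_r\text{ for all }y\in\partial D. \tag{2}
$$

Let $\mathcal L$ be the algebra of bounded operators on $\ell^2$, and let $\mathcal M$ be the space of germs on $K$ of holomorphic $\mathcal L$-valued functions. For $u\in\mathcal M$, define
$$
(\Pi u)(x)=\frac1{2\pi\mathrm i}\int_{y\in\partial D}\bigl(W(y)-W(x)\bigr)W(y)^{-1}u(y)\,\Omega(x,y), \tag{3}
$$
where $u$ is holomorphic near $\overline D$. The kernel $(W(y)-W(x))\Omega(x,y)$ is holomorphic on $R\times R$. Hence $\Pi u$ is holomorphic on all of $R$ and does not depend on $D$. Also, $\Pi$ commutes with right multiplication by constant operators. For $R=\mathbb C$ and $W(x)=T(\phi)-xI$, formula (3) is the Riesz–Dunford integral.

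If $u$ is holomorphic with values in some $\mathcal Q_r$, put $u^\sharp(z)=\sigma\bigl(u(\phi(z))\bigr)(z)$. Then $u^\sharp\in\mathcal O$, the map $u\mapsto u^\sharp$ is multiplicative, and $W^\sharp=0$.

**Lemma 2.** *For $u\in\mathcal M$ we have $\Pi(Wu)=0$ and $u-\Pi u\in W\mathcal M$. Consequently,*
$$
\Pi(f\,\Pi u)=\Pi(fu),\qquad f\in\mathcal O(K). \tag{4}
$$
*If $u$ is holomorphic with values in some $\mathcal Q_r$, then $(\Pi u)(x)\in\mathcal Q$ and*
$$
\sigma\bigl((\Pi u)(x)\bigr)=\sigma\bigl((\Pi I)(x)\bigr)\,u^\sharp,\qquad(\Pi I)^\sharp=1. \tag{5}
$$

*Proof.* Cauchy's theorem gives $\Pi(Wu)=0$. Cauchy's formula gives $\Pi u=u-Wv$ on $D$, where
$$
v(x)=\frac1{2\pi\mathrm i}\int_{\partial D}W(y)^{-1}u(y)\,\Omega(x,y).
$$
Since $f$ is scalar, $fWv=Wfv$, and (4) follows.

For the second statement, decrease $r$ so that (2) holds. The integrals then converge in $\mathcal Q_r$. Apply $\sigma$ to (3) and evaluate at $z\in\mathbb T$. The only possible pole of the integrand in $D$ is a simple one at $y=\phi(z)$. Its residue is $u^\sharp(z)$ times a number independent of $u$, and this number is identified by taking $u=I$. Finally, $\Pi I=I-Wv$ and $W^\sharp=0$ give $(\Pi I)^\sharp=1$. ∎

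Thus $\Pi u$ is the remainder of the division of $u$ by $W$. The next lemma shows that a remainder is determined by finitely many of its values.

**Lemma 3.** *There exist $x_1,\dots,x_m\in R$, $r>1$, and $\mathcal Q_r$-valued functions $u_1,\dots,u_m$ holomorphic near $K$, such that*
$$
\Pi u=\sum_{j=1}^m u_j\cdot(\Pi u)(x_j)\qquad\text{for all }u\in\mathcal M. \tag{6}
$$

*Proof.* Fix $D$ and $r$ as in (2), and a larger neighborhood $D'\supset\overline D$. For $\mathfrak A=\mathcal L$ or $\mathfrak A=\mathcal Q_r$, let $\mathcal M_D(\mathfrak A)$ be the Banach space of continuous functions $\overline D\to\mathfrak A$ that are holomorphic in $D$.

Divide $\partial D'$ into short arcs $\gamma_j$, choose $x_j\in\gamma_j$, and put $g_j(x)=\frac1{2\pi\mathrm i}\int_{\gamma_j}\Omega(x,\cdot)$. By Cauchy's formula on $D'$,
$$
(Su)(x):=(\Pi u)(x)-\sum_jg_j(x)(\Pi u)(x_j)
=\frac1{2\pi\mathrm i}\sum_j\int_{\gamma_j}\bigl((\Pi u)(y)-(\Pi u)(x_j)\bigr)\Omega(x,y)
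$$
for $x\in\overline D$. By (3), the functions $\Pi u$ with $\|u\|\le1$ are equicontinuous on $\partial D'$. If the arcs are short enough, then $\|S\|<1$ on both spaces. Define $u_j=(1-S)^{-1}(g_jI)\in\mathcal M_D(\mathcal Q_r)$.

Now let $u\in\mathcal M$ and $v=\Pi u$. Then $v\in\mathcal M_D(\mathcal L)$, and $\Pi v=v$ by (4). Hence $(1-S)v=\sum_jg_jv(x_j)$. Since $S$ commutes with right multiplication by constants, (6) follows. ∎

We shall obtain from Lemma 3 a homomorphism into block matrices. The following result removes the blocks.

**Lemma 4.** *Let $e\in\mathcal Q^{m\times m}$ be an idempotent with symbol $\xi\eta$, where $\xi\in\mathcal O^{m\times1}$, $\eta\in\mathcal O^{1\times m}$ and $\eta\xi=1$. Then there exist $U\in\mathcal Q^{m\times1}$ and $V\in\mathcal Q^{1\times m}$ such that $VU=I$ and $UV=e$. Their symbols are $z^k\xi$ and $z^{-k}\eta$ for some $k\in\mathbb Z$.*

*Proof.* Fix $r$ such that all the data belong to $\mathcal Q_r$, and let $Z=T(z)$. We have $T(\eta)eT(\xi)=I+E$ with $\sigma(E)=0$. The matrix $Z^nE(Z^T)^n$ is $E$ without its first $n$ rows and columns, so its norm tends to zero. Fix $n$ such that $G=I+Z^nE(Z^T)^n$ is invertible in $\mathcal Q_r$, and put
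$$
U_1=eT(\xi)(Z^T)^n,\qquad V_1=G^{-1}Z^nT(\eta)e .
$$
Then $V_1U_1=I$. The matrix $e_0=e-U_1V_1$ is an idempotent with zero symbol, and $e_0U_1=0$, $V_1e_0=0$.

Being compact, $e_0$ has finite rank $s$. Take a rank factorization $e_0=XY$, so that $YX=I_s$, $YU_1=0$ and $V_1X=0$. The columns of $X$ and the rows of $Y$ are linear combinations of columns and rows of $e_0$, so they decay exponentially. Define
$$
U=\begin{bmatrix}X&U_1\end{bmatrix},\qquad V=\begin{bmatrix}Y\\V_1\end{bmatrix}
$$
by placing $s$ columns before those of $U_1$ and $s$ rows above those of $V_1$. These matrices have the required properties, with $k=s-n$. ∎

We can now prove the main result of this section.

**Theorem 1.** *Let $\phi$ be a bounding loop with carrier $K$. There is a unital homomorphism $P:\mathcal O(K)\to\mathcal Q$ with $\sigma(P(f))=f\circ\phi$. For every $D$ there exist $r>1$ and $C$ such that $\|P(f)\|_r\le C\sup_D|f|$ for all bounded holomorphic $f$ on $D$.*

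*Proof.* Define $\rho(f)\in\mathcal Q^{m\times m}$ by
$$
\rho(f)_{ij}=\bigl(\Pi(fu_j)\bigr)(x_i).
$$
By (6) and (4),
$$
\sum_k\rho(f)_{ik}\rho(g)_{kj}
=\Pi\Bigl(f\sum_ku_k\cdot(\Pi(gu_j))(x_k)\Bigr)(x_i)
=\Pi\bigl(f\,\Pi(gu_j)\bigr)(x_i)=\rho(fg)_{ij}.
$$
Thus $\rho$ is linear and multiplicative.

Put $\xi_i=\sigma((\Pi I)(x_i))$ and $\eta_j=u_j^\sharp$. By (5), the symbol of $\rho(f)$ is $(f\circ\phi)\,\xi\eta$. Applying $\sharp$ to (6) with $u=I$ gives $\eta\xi=1$. Apply Lemma 4 to $e=\rho(1)$, and set
$$
P(f)=V\rho(f)U .
$$
Then $P(1)=I$ and $P(f)P(g)=V\rho(f)e\rho(g)U=P(fg)$. Moreover, $\sigma(P(f))=(f\circ\phi)(\eta\xi)^2=f\circ\phi$. The bound follows from (2) and (3), applied to a smaller neighborhood of $K$ on whose closure the $u_j$ are holomorphic. ∎

Since $K$ is connected, the germ $f$ is determined by $f\circ\phi$, so $P$ is a lifting. In particular, $g(P(f))=P(g\circ f)$ for every rational $g$ without poles in $f(K)$. As in [2], matrix arithmetic reduces to the arithmetic of symbols.

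## 4 Characterization of the algebras that lift

Let $a=(a_1,\dots,a_d)\in\mathcal O^d$ be nonconstant. From now on, the subscripts in $a_1,\dots,a_d$ label symbols rather than coefficients. Put $\gamma=a(\mathbb T)\subset\mathbb C^d$, and consider the condition

**(W)** $\operatorname{wind}g(a)=0$ for every polynomial $g$ without zeros on $\widehat\gamma$.

**Lemma 5.** *Condition (W) holds in each of the following cases:*

1. *there are compact operators $E_j$ on some $\ell^p$ such that the operators $A_j=T(a_j)+E_j$ commute;*
2. *$\tau$ vanishes on the algebra generated by $a_1,\dots,a_d$.*

*Proof.* By the Oka–Weil theorem, $1/g$ is a uniform limit on $\widehat\gamma$ of polynomials $h$. In case 2, $\operatorname{wind}g(a)=\lim\tau(g(a),h(a))=0$.

In case 1, choose $h$ such that $\epsilon=\max_\gamma|gh-1|<1$, and put $G=g(A)$ and $H=h(A)$. The operator $GH-\lambda I$ is Fredholm on the connected unbounded set $|\lambda-1|>\epsilon$, which contains 0. By the analytic Fredholm theorem, either $GH$ is invertible or 0 is an isolated eigenvalue of finite algebraic multiplicity. Hence $GH=HG$ is invertible on a spectral subspace of finite codimension.

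This subspace is invariant under $G$ and $H$, so $G$ is invertible on it. Therefore $G$ has index zero. Since $G-T(g(a))$ is compact, $\operatorname{wind}g(a)=0$. ∎

**Lemma 6.** *There exist a Stein open neighborhood $\mathcal U$ of $\widehat\gamma$ and a closed analytic curve $\mathcal V\subset\mathcal U$ containing $\widehat\gamma$.*

*Proof.* Let $\zeta\in\widehat\gamma$. The set $a^{-1}(\zeta)$ is discrete. We can therefore choose $r>1$ such that $a$ is holomorphic near $\overline{\mathcal A(r)}$ and $\zeta\notin X=a(\partial\mathcal A(r))$. The maximum principle gives $\widehat\gamma\subset\widehat X$. By Stolzenberg's theorem, $\widehat\gamma$ is contained near $\zeta$ in an analytic curve.

The hull $\widehat\gamma$ is connected, so it has no isolated points. Let $\mathcal V_\zeta$ be the union of the branches of that curve at $\zeta$ which contain points of $\widehat\gamma\setminus\{\zeta\}$ arbitrarily close to $\zeta$. This is the smallest analytic germ containing the germ of $\widehat\gamma$ at $\zeta$.

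At a nearby point $\zeta'\ne\zeta$ of $\widehat\gamma$, a representative of $\mathcal V_\zeta$ is smooth and locally contains $\widehat\gamma$. Its germ there is therefore $\mathcal V_{\zeta'}$. Thus the germs $\mathcal V_\zeta$ form a section, over the compact set $\widehat\gamma$, of the sheaf of germs of analytic curves. Such a section extends to a neighborhood, which we shrink to a polynomial polyhedron. ∎

Take any $\mathcal U$ and $\mathcal V$ with these properties, and let $\psi:\widetilde{\mathcal V}\to\mathcal V$ be the normalization. By the identity theorem, $a$ maps an annulus into $\mathcal V$. Hence $a=\psi\circ\phi$ for a unique holomorphic map $\phi$ into a component $R$ of $\widetilde{\mathcal V}$. The surface $R$ is noncompact, since $\psi$ is nonconstant on it.

**Lemma 7.** *If (W) holds, then $\phi$ is a bounding loop in $R$. Moreover, suppose that $a=\psi'\circ\phi'$, where $\phi'$ is a bounding loop with carrier $K'$ and $\psi'\in\mathcal O(K')^d$. Then there is a holomorphic map $\pi$ from a neighborhood of $K'$ to $R$ such that $\pi\circ\phi'=\phi$.*

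*Proof.* Suppose that $\phi$ is not homologous to zero. The group $H_1(R,\mathbb Z)$ is free, and every class in $H^1(R,\mathbb Z)$ is represented by a zero-free holomorphic function. Hence there is a zero-free holomorphic $g$ on $R$ with $\operatorname{wind}(g\circ\phi)\ne0$. Extend $g$ by 1 to the other components of $\widetilde{\mathcal V}$.

The preimage $\Sigma$ of the singular set of $\mathcal V$ is closed and discrete. Multiply $g$ by $e^{-h}$, where $h$ is holomorphic and agrees to high order with a local branch of $\log g$ at each point of $\Sigma$. The winding number is unchanged, and now $g-1$ vanishes on $\Sigma$ to any prescribed orders. For sufficiently high orders, $g$ descends to a holomorphic function on $\mathcal V$.

By Theorem B, this function extends to $\mathcal U$. It has no zeros on $\widehat\gamma$, and a close polynomial approximation on $\widehat\gamma$ contradicts (W).

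For the second statement, the maximum principle gives $\psi'(K')\subset\widehat\gamma$. Hence $\psi'$ maps a connected neighborhood of $K'$ into $\mathcal U$, and into $\mathcal V$ by the identity theorem. Let $\pi$ be its lift to $\widetilde{\mathcal V}$. Uniqueness of lifts gives $\pi\circ\phi'=\phi$. ∎

**Theorem 2.** *Let $\mathcal F$ be any subset of $\mathcal O$, and let $\mathcal B$ be the unital algebra that it generates. The following statements are equivalent.*

**(a)** *$\mathcal B$ has a lifting.*

**(b)** *For every finite family $a_1,\dots,a_d\in\mathcal F$, there exist $p\in[1,\infty]$ and compact operators $E_j$ on $\ell^p$ such that the operators $T(a_j)+E_j$ commute.*

**(c)** *$\tau(a,b)=0$ for all $a,b\in\mathcal B$.*

**(d)** *There is a bounding loop $\phi$, with carrier $K$, such that $\mathcal B\subset\{f\circ\phi:f\in\mathcal O(K)\}$.*

*Proof.* We may assume $\mathcal B\ne\mathbb C$. Theorem 1 gives (d)⇒(a), and (a)⇒(b) is clear.

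Assume (b). Any two elements of $\mathcal B$ are polynomials in a nonconstant finite family from $\mathcal F$. By Lemmas 5 and 7, they have the form $f\circ\phi$ and $g\circ\phi$ for a bounding loop $\phi$. Equation (1) with $\omega=g\,df$ gives (c).

Assume (c). By Frisch's theorem, the ideal generated by the germs $b(z)-b(w)$ on $\mathbb T^2$, for $b\in\mathcal B$, is generated by those of finitely many $a_1,\dots,a_d\in\mathcal B$. Lemmas 5 and 7 give $a=\psi\circ\phi$, where $\phi$ is a bounding loop in a surface $R$. We show that this loop satisfies (d).

Fix $b\in\mathcal B$. For $z,w$ in a thin annulus $N$ around $\mathbb T$, the equality $\phi(z)=\phi(w)$ implies $a(z)=a(w)$, and hence $b(z)=b(w)$. Thus $b=f\circ\phi$, where $f$ is holomorphic on the connected open set $G=\phi(N)$. It remains to extend $f$ to a neighborhood of $K$. Define
$$
C(x)=\frac1{2\pi\mathrm i}\int_\phi f\,\Omega(x,\cdot)\quad(x\notin\Gamma),\qquad
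H(x)=\frac1{2\pi\mathrm i}\int_\phi\bigl(f-f(x)\bigr)\Omega(x,\cdot)\quad(x\in G).
$$
Both functions are holomorphic, and $C=H+\nu f$ on $G\setminus\Gamma$.

Apply Lemmas 5 and 7 to $(a_1,\dots,a_d,b)$. We obtain a bounding loop $\phi'$, with carrier $K'$, such that $a=\psi'\circ\phi'$ and $b=f'\circ\phi'$. The second part of Lemma 7 provides $\pi$ with $\pi\circ\phi'=\phi$. For $x\notin\pi(K')$, equation (1) gives
$$
C(x)=\frac1{2\pi\mathrm i}\int_{\phi'}f'\,\pi^*\Omega(x,\cdot)=0 .
$$
Since $K\cup\pi(K')$ is compact, both $C$ and $\nu$ vanish on an open set, and therefore on some component of $R\setminus\Gamma$. That component has boundary points in $\Gamma$, so it meets $G$. Consequently $H=0$ on $G$. The function $C/\nu$ on $\{\nu\ne0\}$ is then the required extension of $f$. ∎

Condition (c) involves only two symbols at a time. Hence a unital subalgebra of $\mathcal O$ has a lifting as soon as all its subalgebras with two generators do.

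**Remark.** Some regularity of the symbols is needed. By the Rudin–Carleson theorem, there is a function $f$ in the disc algebra that maps $\mathbb T$ onto the closed unit disc. By [5], $T(f)$ is normal plus compact on $\ell^2$. Thus (b) holds for $\{f,\bar f\}$, although $\tau(f,\bar f)=\sum_kk|f_k|^2>0$.

## 5 Some special cases

We begin with the setting of [2]. Taking $q=1$ below shows that no nonsymmetric analytic symbol can be added to it.

**Corollary 1.** *Let $q\in\mathbb C$ and $b\in\mathcal O$. If $T(z+qz^{-1})$ and $T(b)$ have commuting compact perturbations on some $\ell^p$, then $b_{-n}=q^nb_n$ for all $n\ge1$.*

*Proof.* The symbol $z^n+q^nz^{-n}$ is a polynomial in $z+qz^{-1}$, and $\tau(z^n+q^nz^{-n},b)=n(b_{-n}-q^nb_n)$. ∎

Next, let $a_1,\dots,a_d$ be rational, without poles on $\mathbb T$, and not all constant. By Lüroth's theorem, they generate a field $\mathbb C(w)$. Write $a_j=f_j(w)$, and normalize $w$ so that $\infty$ is a pole of some $f_j$. Let $\Delta$ be the set of finite poles of $f_1,\dots,f_d$. For the moment condition (c), the criterion below is that of [3, 11].

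**Corollary 2.** *For these symbols, the conditions of Theorem 2 hold if and only if $\operatorname{wind}(w-\lambda)=0$ for all $\lambda\in\Delta$. In that case the commuting matrices $f_j(T(w))$ differ from $T(a_j)$ by finite rank. If the $a_j$ are Laurent polynomials, the conditions hold if and only if all $a_j$ are polynomials in one Laurent polynomial.*

*Proof.* The map $(f_1,\dots,f_d):\mathbb C\setminus\Delta\to\mathbb C^d$ is proper and generically injective. It is therefore the normalization of an algebraic curve, which contains $\widehat\gamma$. Lemmas 5 and 7, with $\mathcal U=\mathbb C^d$, show that the winding condition is necessary.

Conversely, this condition makes $T(w)-\lambda I$ invertible for $\lambda\in\Delta$, so the matrices $f_j(T(w))$ are defined. Their corrections have finite rank, because Hankel matrices with rational symbols do.

For Laurent polynomials, $w^{-1}(\Delta\cup\{\infty\})\subset\{0,\infty\}$. If $\Delta$ is empty, then $w$ is a Laurent polynomial and the $f_j$ are polynomials. Otherwise $\Delta=\{\lambda\}$ and $w-\lambda=cz^k$ with $k\ne0$, so the winding condition fails. Finally, polynomials in one Laurent polynomial $v$ are lifted by the same polynomials in $T(v)$. ∎

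For rational symbols one matrix therefore suffices. This is no longer true for analytic symbols.

**Example.** Let $\wp$ be the Weierstrass function of a lattice $\Lambda$, and let $w\in\mathcal O$ be nonconstant, with $w(\mathbb T)\cap\Lambda=\emptyset$. In $\mathbb C\setminus\Lambda$, the loop $w$ is homologous to an integer combination of small circles around lattice points. Each of these circles bounds in the punctured torus $R=(\mathbb C\setminus\Lambda)/\Lambda$. Hence the algebra generated by $\wp(w)$ and $\wp'(w)$ always has a lifting, even if the spectrum of $T(w)$ contains poles of $\wp$.

Now take $w=z$, and suppose that the nonzero lattice points have modulus greater than 2. We claim that no QT matrix $M$ with continuous symbol $v$ has holomorphic functions $f(M)$ and $g(M)$ with symbols $\wp$ and $\wp'$.

Otherwise $(f,g)\circ v=(\wp,\wp')$ would be injective on $\mathbb T$, so $v$ would be a Jordan curve. Its interior lies in the spectrum of $M$, because the index there is nonzero. By the identity theorem, $(f,g)$ would map the closed interior into the affine cubic isomorphic to $R$. The circle around the puncture would then be contractible in $R$. But it is the commutator of the two free generators of $\pi_1(R)$.

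### 5.1 The finite case

Let $T_n(a)$ be the leading $n\times n$ section of $T(a)$, and put $\delta_n(i,j)=\min(i+j,\,2n+2-i-j)$. Circulant matrices commute for all symbols, but their corrections lie in the off-diagonal corners. If only the diagonal corners are allowed, Theorem 2 has the following counterpart.

**Theorem 3.** *Let $a_1,\dots,a_d\in\mathcal O$. The algebra that they generate satisfies (c) if and only if there exist $C>0$, $r>1$ and, for every $n$, commuting $n\times n$ matrices $A_{1,n},\dots,A_{d,n}$ such that*
$$
\bigl|(A_{l,n}-T_n(a_l))_{ij}\bigr|\le Cr^{-\delta_n(i,j)}\qquad\text{for all }l,i,j,n. \tag{7}
$$

*Proof.* Suppose that (7) holds. Along a subsequence, the matrices $A_{l,n}$ converge entrywise to matrices in $\mathcal Q$ with symbols $a_l$. Since $\delta_n(i,j)\ge|i-j|$, the limits commute by dominated convergence. This gives (b), and hence (c).

For the converse we use the two corner limits familiar from the finite section method [4]. Fix integers $c,c'$, and consider matrices $M_n=(a_{j-i})+E_n$ of size $(n+c)\times(n+c')$, defined for large $n$. We call this sequence *localized* if, for some $r>1$,
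$$
\|T(a)\|_r+\sup_n\sum_{i,j}|(E_n)_{ij}|\,r^{\delta_n(i,j)}<\infty, \tag{8}
$$
and both $M_n$ and $JM_nJ$ converge entrywise. Here $J$ reverses the order of the indices. The two limits lie in $\mathcal Q_r$, and their symbols are $a(z)$ and $z^{c'-c}a(1/z)$. We need three facts.

(i) *Products of localized sequences are localized, and their limits multiply.* Indeed, the product of two Toeplitz sections is a Toeplitz section minus two Hankel products, one in each diagonal corner. The other terms are bounded by using $\delta_n(i,j)\le|i-k|+\delta_n(k,j)$, and the fact that $|i-j|-\delta_n(i,j)$ is bounded above. The limits multiply by dominated convergence. In particular, for fixed $r$ and $n_0$, the localized $n\times n$ sequences with $n\ge n_0$ form a Banach algebra under a norm equivalent to (8).

(ii) *Any two matrices in $\mathcal Q_r$ with symbols $a(z)$ and $z^{c'-c}a(1/z)$ are the limits of a localized sequence.* It suffices to place their truncated corrections in the two corners.

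(iii) *If both limits vanish, then the weighted sum in (8) tends to zero when $r$ is replaced by any $r'\in(1,r)$.* Indeed, the entries with $\delta_n(i,j)\le L$ are bounded in number and tend to zero, while the others contribute $O((r'/r)^L)$.

By (i)–(iii) and a Neumann series, a square localized sequence whose limits are invertible in $\mathcal Q_r$ has, for large $n$, a localized inverse with any weight $r'\in(1,r)$.

By (d), write $a_l=f_l\circ\phi$, with all $f_l$ holomorphic near a fixed $\overline D$. The sequence $W_n(y)=T_n(F(\cdot,y))$ has limits $W(y)$ and $W(y)^T$, which are invertible in $\mathcal Q_r$ for $y\in\partial D$ by (2). Invertibility is an open condition and $\partial D$ is compact. Hence all these sequences are invertible in a single Banach algebra $\mathcal S$ as in (i).

The proofs of Lemmas 2 and 3 now apply in $\mathcal M_D(\mathcal S)$, with $\mathcal S$ replacing both $\mathcal L$ and $\mathcal Q_r$. The quotient $v$ in Lemma 2 belongs to this space, since it equals $W^{-1}(u-\Pi u)$ near $\partial D$. As in Theorem 1, we obtain a linear multiplicative map $f\mapsto(\rho_n(f))_n\in\mathcal S^{m\times m}$ on the functions holomorphic near $\overline D$. Its symbol is $(f\circ\phi)\xi\eta$, with $\eta\xi=1$.

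Apply Lemma 4 to the two limits of $e_n=\rho_n(1)$, obtaining exponents $k'$ and $k''$, and put $c=k'+k''$. By (ii), the two factorizations are the limits of localized sequences $U_n$ and $V_n$, with blocks of sizes $n\times(n+c)$ and $(n+c)\times n$, respectively.

Both limits of $G_n=V_ne_nU_n$ equal $I$, so $G_n$ has a localized inverse. Replace $U_n$ by $e_nU_n$, and $V_n$ by $G_n^{-1}V_ne_n$. Then $V_nU_n=I$, and $e_n-U_nV_n$ is an idempotent with zero limits. By (iii), it is zero for large $n$.

Therefore $f\mapsto V_n\rho_n(f)U_n$ is a homomorphism into the matrices of order $n+c$, and it gives localized sequences with symbols $f\circ\phi$. Since $\delta_{n+c}-\delta_n$ is bounded, the matrices $A_{l,n+c}=V_n\rho_n(f_l)U_n$ satisfy (7). For the finitely many remaining sizes, take zero matrices and increase $C$. ∎

## 6 Conclusions

The algebras of scalar analytic symbols that lift to algebras of QT matrices have been characterized. They are those on which the trace form $\tau$ vanishes, and they all arise from bounding loops on Riemann surfaces. The symmetric symbols of [2] correspond to the loop $z+z^{-1}$, which travels along a segment and back. For analytic symbols, compact corrections achieve commutativity only when exponentially decaying ones do. For finitely many such symbols, the same criterion governs finite matrices with corrections in the diagonal corners.

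The bound in Theorem 1 involves a neighborhood of the carrier. We have not determined when a lifting can be chosen bounded in the Wiener norm of the symbol, as $P_\alpha$ is for $|\alpha|\le1$. Block symbols, smooth nonanalytic symbols and the numerical implementation of the construction also remain to be studied.
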